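# Remembering Only Once: The Limits of Efficient Bayesian Expert Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolving past posteriors (EPP) algorithm of Koolen and Van Erven tracks learning experts that are frozen or put to sleep, and later recalled. It takes an expert hidden Markov model as input, but it is not such a model itself. We ask whether this is necessary. Is there a prior on expert sequences, with any number of hidden states, that has the same long-term memory and whose predictions can be approximated in polynomial time by any method?

Unless NP ⊆ P/poly there is not, and we determine how close one can get. With $n$ experts and $T$ rounds, relearning after every shift costs up to $T\log n$, a term that EPP avoids altogether. We prove that every efficient Bayesian strategy must pay half of it. We also give one that pays only half, both for freezing and for sleeping.

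## 1 Introduction

In Freund's problem we compete with a reference scheme that partitions $T$ rounds into $m$ cells and selects one of $n$ experts for each cell. Suppose the partition consists of $k$ contiguous blocks. Fixed share [5] identifies the expert anew in every block, and has regret $k\log n+O(k\log T)$. Mixing past posteriors (MPP) [2] remembers earlier experts, and has regret $m\log n+O(k\log T)$. Koolen and Van Erven [10] extended this guarantee to learning experts given as expert hidden Markov models (EHMMs).

**Priors or Past Posteriors.** An EHMM is a way to write down a prior on sequences of experts. Fixed share is an EHMM, and so are its extensions to learning experts that are never recalled [11]. For experts that are recalled, [10] first considers a Bayesian mixture over partitions, sets it aside as infeasible, and turns to the self-referential EPP algorithm. That leaves open whether some other prior would do. It need not be a mixture over partitions, and its predictions could be computed by sampling or by an algorithm yet to be invented.

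**Triangle Example.** Consider three rounds. In the first, only experts $a$ and $b$ are right, in the second only $b$ and $c$, and in the third only $a$ and $c$. An expert gives the outcome probability one when she is right, and zero otherwise.

Run MPP with a uniform prior and equal weights on all past posteriors. It gives the first outcome probability $2/n$, and stores a posterior that is split between $a$ and $b$. This posterior serves as evidence for $b$ in round two and as evidence for $a$ in round three. The total probability is at least $\frac2n\cdot\frac14\cdot\frac16$.

A Bayesian can only add up complete explanations. There are eight, and each names at least two experts. Averaging over the identities of $a,b,c$ shows that, whatever the prior, some choice gives total probability at most $8/(n(n-1))$.

So MPP is not Bayesian. It never has to decide which rounds belong together, whereas a Bayesian has to weigh consistent groupings. We show that this is feasible for groups of two and for no larger groups.

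**Half a Memory.** Let the *relearning coefficient* of a class of strategies be the infimum of the $R$ for which some member guarantees regret
$$R\,T\log n+O(m\log n+T\log T)$$
against all partitions. Our results are as follows.

| Class of strategies | Relearning coefficient | Source |
|---|---|---|
| EHMMs with polynomially many states | $1$ | Lemma 1 |
| All priors with polynomial-time approximate inference | $1/2$, unless NP ⊆ P/poly | Theorems 2 and 3 |
| All polynomial-time strategies | $0$ | [2, 10] |

In particular, no efficient Bayesian strategy comes within any constant factor of the MPP bound.

**Related Work.** The MPP bound was sharpened in [8, 17]. Koolen, Adamskiy and Warmuth [8] also interpret MPP as Bayes on specialists. This does not conflict with our result, because a sleeping specialist borrows the algorithm's own prediction, so the self-reference remains.

Hardness is known for specific objectives and priors, such as finding the best reference sequence offline [2] and inference under sparse Dirichlet priors [19]. We know of no earlier lower bound for Freund's problem that covers all priors. Assos, Brahmbhatt and Hazan [1] give a conditional lower bound for long-term memory on continuous domains, which applies to all efficient algorithms. Ryabko [18] exhibits model classes on which all priors fail for statistical reasons. In our setting both good priors and good efficient algorithms exist, but no strategy is both.

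The phenomenon resembles the hardness of proper learning [15] and, more closely, that of truthful mechanisms [13, 4]. From the latter we take the plan of finding a shattered structure and embedding a hard problem in it.

### 1.1 Overview

After preliminaries we recall the EPP bound in §3. In §4 we define tractable priors and deal with small EHMMs. Our main results are in §5, which presents the pairing prior and the matching lower bound. Their proofs are in the appendices.

## 2 Preliminaries

**Log Loss.** In round $t\in1{:}T$ each expert $e$ in a set $\mathcal E$ of size $n$ announces a distribution $p^e_t$ on a finite outcome space. We then announce our own, observe $x_t$, and lose the negative logarithm of the probability we gave it. We write $f_t(e)=p^e_t(x_t)$ for the *likelihoods*. Any array $f\in[0,1]^{T\times n}$ can occur, already for binary outcomes. Our *regret* is our cumulative loss minus that of the reference scheme.

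**Partitions.** A *block* of a partition $\mathbb C$ of $1{:}T$ is a maximal interval contained in one cell. Throughout, $m$ counts cells and $k$ counts blocks. An expert sequence $e_{1:T}$ induces a partition with one cell per expert that it uses.

**Structured Experts.** An EHMM $\mathfrak H$ consists of a Markov chain on a state space $\mathcal Q$, here finite, and a distribution on $\mathcal E$ for each state. In every round the current state draws an expert, who predicts the outcome.

There are two ways to run $\mathfrak H$ on a cell $\mathcal C$. Under *freezing* the chain starts in the first round of $\mathcal C$ and makes one transition between successive rounds of $\mathcal C$. Under *sleeping* it starts in round one and makes a transition every round, but only the outcomes in $\mathcal C$ are predicted and observed. Writing f/s for either choice, we denote the resulting probability by $\mathfrak H^{\mathrm{f/s}}_{\mathcal C}(x_{\mathcal C})$, and set
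$$\mathfrak H^{\mathrm{f/s}}_{\mathbb C}(x_{1:T})=\prod_{\mathcal C\in\mathbb C}\mathfrak H^{\mathrm{f/s}}_{\mathcal C}(x_{\mathcal C}).$$
The *Bayes EHMM* draws one expert uniformly and keeps her. It has $\mathcal Q=\mathcal E$.

## 3 Evolving Past Posteriors

We use EPP only as a point of comparison, so its loss bound is all we need.

**Theorem 1** ([10, Theorem 3]). *For any EHMM $\mathfrak H$, mixing scheme $\beta$ and partition $\mathbb C$, EPP gives the data probability at least $\beta(\mathbb C)\,\mathfrak H^{\mathrm{f/s}}_{\mathbb C}(x_{1:T})$.*

Here $\beta(\mathbb C)$ is the probability that the mixing scheme points every round to its predecessor in its cell. For the uniform past scheme with switching rate $1/T$, where $T\ge2$, we have $-\log\beta(\mathbb C)\le2k\log T$. This overhead does not depend on $|\mathcal Q|$. For the Bayes EHMM, EPP reduces to MPP, and its regret against any expert sequence is at most $m\log n+2k\log T$.

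## 4 Bayesian Strategies

### 4.1 Tractable Priors

Following [9], a *Bayesian strategy* is given by a prior $\mu$ on $\mathcal E^T$. It assigns the data the marginal likelihood
$$\mu[f]=\sum_{e_{1:T}}\mu(e_{1:T})\prod_{t=1}^Tf_t(e_t),$$
and predicts by conditioning. Its worst-case regret against $e_{1:T}$ is exactly $-\log\mu(e_{1:T})$. Keeping one term of the sum gives the upper bound, and equality holds when each $f_t$ is the indicator of $e_t$.

Every EHMM and every mixture over partitions defines such a prior. Conversely, every prior is an EHMM whose state holds the time and the whole sequence.

We call a family of priors $\mu_{n,T}$ *tractable* if a randomised polynomial-time algorithm, given rational $f$, estimates $\mu_{n,T}[f]$ within a factor two with probability at least $3/4$. Any strategy whose predictions can be approximated efficiently to relative error $1/(3T)$ qualifies, since their product is $\mu[f]$.

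### 4.2 The Forward Algorithm

The usual route to tractability is to keep the state space small and run the forward algorithm. A standard counting argument shows that this gives no long-term memory.

**Lemma 1.** *Let $\mu$ be the prior of an EHMM with state space $\mathcal Q$, and let $T=Bm$. Then some sequence using at most $m$ experts has*
$$-\log\mu(e_{1:T})\ \ge\ T\log n-B\log|\mathcal Q|.$$

*Proof.* For $w\in\mathcal E^m$, let $M(w)$ be the largest probability of producing $w$ from any starting state. Then $\sum_wM(w)\le|\mathcal Q|$, so some $w$ has $M(w)\le|\mathcal Q|n^{-m}$. Its $B$-fold repetition has prior mass at most $M(w)^B$. ∎

Saving a fraction $\delta$ of $T\log n$ therefore takes $n^{\delta m}$ states. This does not settle our question, because a prior with exponentially many states can still be tractable.

## 5 Half a Memory

### 5.1 The Pairing Prior

Fix an EHMM $\mathfrak H$, and cut $1{:}T$ in advance into $L$ intervals called *segments*. By default every round is a segment, so that $L=T$ and the reference partition is unrestricted. If the block boundaries are known, as when data arrive in episodes, we may take $L=k$.

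For a set of rounds $D$, let $\mathfrak U_D$ be $\mathfrak H^{\mathrm{f/s}}_D$ with the state in the first round of $D$ drawn uniformly from $\mathcal Q$. Put
$$\mathfrak P_D=\tfrac12\mathfrak H^{\mathrm{f/s}}_D+\tfrac12\mathfrak U_D.$$
The *pairing prior* draws a uniformly random partition of the segments into singletons and pairs. It then draws the experts for each part $D$ independently from $\mathfrak P_D$. What is learned on one segment is thus recalled at most once, but arbitrarily far in the future.

**Theorem 2** (Pairing Loss Bound). *For both freezing and sleeping, the pairing prior $\mu$ satisfies*
$$-\log\mu[f]\ \le\ -\log\mathfrak H^{\mathrm{f/s}}_{\mathbb C}(x_{1:T})+\frac{L-m}{2}\log|\mathcal Q|+L\log(2L)$$
*for all data and all partitions $\mathbb C$ whose $m$ cells are unions of segments. For rational $\mathfrak H$ and $f$, the marginal likelihood can be approximated to relative error $\xi$ in randomised time polynomial in the input size and $1/\xi$.*

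*Proof.* See Appendix A. ∎

For the Bayes EHMM and $L=T$ we obtain a tractable prior whose regret against every expert sequence is at most
$$\frac{T+m}{2}\log n+T\log(2T).$$

### 5.2 Lower Bound

Triples in place of pairs would lower the coefficient to $1/3$, but inference would then involve three-dimensional matching. One might hope to admit only some triples, or to weight them so cleverly that inference stays easy. Our main result excludes all such attempts.

**Theorem 3** (Lower Bound). *Fix integers $A\ge1$ and $B\ge3$, and $0<\delta<1/2$. Suppose a tractable family satisfies*
$$-\log\mu_{n,T}(e_{1:T})\ \le\ \left(\tfrac12-\delta\right)T\log n$$
*for all large multiples $T$ of $B$, for $n=T^A$, and for all sequences that use at most $T/B$ experts. Then* NP ⊆ P/poly.

*Proof.* See Appendices B and C. ∎

On the same sequences MPP has regret at most $(1/B+2/A)\,T\log n$, which is an arbitrarily small fraction of $T\log n$.

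**Corollary 1.** *Unless* NP ⊆ P/poly, *there are no constants $c>0$ and $0<\delta<1/2$ for which a tractable family guarantees regret*
$$\left(\tfrac12-\delta\right)k\log n+c\,(m\log n+k\log T).$$
*The same holds with $T$ in place of $k$.*

*Proof.* Use $k\le T$, and apply Theorem 3 with $A,B\ge4c/\delta$ and with $\delta/2$ in place of $\delta$. ∎

**Idea of the Proof.** Measure cost in units of $\log n$. A cell with a random expert costs at least one unit, so a prior that spends less than half a unit per round must make some cells of three or more rounds cheap. We place a matching instance on these cheap cells. If it has a perfect matching, the marginal likelihood is large.

We cannot conclude that it is small otherwise, because an arbitrary prior may favour the fragments of an imperfect matching. But in that case we have found a new family of cells that is cheaper or smaller than the old one, and we start again with it. Costs are nonnegative and cells of size two are too expensive, so this can happen only a bounded number of times. At the last step the reduction succeeds.

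## 6 Discussion

**Few Shifts at Unknown Times.** The constant $1/2$ is exact for unrestricted partitions and for known block boundaries. When the boundaries are unknown and regret is measured in terms of $k$, Corollary 1 and fixed share place the best coefficient of $k\log n$ between $1/2$ and $1$. We have not determined it. We also leave open whether $1/2$ can be reached with exact inference.

**The Role of Many Experts.** Theorem 3 is informative when $n$ is a large power of $T$, and it takes $m/T$ to be an arbitrarily small constant. It does not address priors designed only for much smaller pools. Some restriction on the regime is needed. The uniform mixture of all i.i.d. distributions on $\mathcal E$ has regret at most $T\log m+n\log(T+1)$ and can be implemented by sampling [7], so efficient Bayesians do well once $T\gg n$.

## 7 Conclusion

We asked whether the long-term memory of EPP can be had from a prior on expert sequences with efficient inference. Unless NP ⊆ P/poly, the best such prior removes exactly half of the cost of relearning, and recalling each segment once already achieves this. The step from EHMMs to past posteriors in [10] was therefore necessary: an efficient strategy that saves more cannot be Bayesian.

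## A Pairing

*Proof of Theorem 2.* We drop the superscript f/s and the data arguments. Let $D$ consist of consecutive elements of a cell $\mathcal C$. Given the earlier outcomes in $\mathcal C$, the probability of $x_D$ is a mixture over the state in the first round of $D$. Each mixture weight is at most $|\mathcal Q|$ times the uniform weight, so
$$\mathfrak H_{\mathcal C}(x_D\mid\text{earlier outcomes in }\mathcal C)\ \le\ |\mathcal Q|\,\mathfrak U_D.\tag{1}$$

**Loss.** If $\mathcal C$ has $j$ segments, pair the first with the second, the third with the fourth, and so on. This gives parts $D_1,\dots,D_g$ with $g-1\le(j-1)/2$. By (1),
$$\mathfrak H_{\mathcal C}\ \le\ \mathfrak H_{D_1}\prod_{i=2}^g|\mathcal Q|\,\mathfrak U_{D_i}\ \le\ 2^{j}|\mathcal Q|^{(j-1)/2}\prod_{i=1}^g\mathfrak P_{D_i}.$$
Multiply over the cells. There are at most $L^L$ pairings, so the one just constructed has prior probability at least $L^{-L}$. The bound follows.

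**Running Time.** Inequality (1) also holds with $\mathfrak U_{\mathcal C}$ in place of $\mathfrak H_{\mathcal C}$. Hence any two segments satisfy
$$\mathfrak P_{I\cup I'}\le2|\mathcal Q|\,\mathfrak P_I\mathfrak P_{I'}.$$
The forward algorithm computes all these numbers. If some $\mathfrak P_I$ vanishes, then $\mu[f]=0$. Otherwise
$$\mu[f]=\frac{\prod_I\mathfrak P_I}{M_L}\sum_{\mathcal M}\ \prod_{\{I,I'\}\in\mathcal M}\frac{\mathfrak P_{I\cup I'}}{\mathfrak P_I\mathfrak P_{I'}},$$
where $\mathcal M$ ranges over all matchings of the segments, perfect or not. Their number $M_L$ obeys $M_L=M_{L-1}+(L-1)M_{L-2}$.

Jerrum and Sinclair [6] approximate the weighted sum over all matchings of a graph to relative error $\xi$, in randomised time polynomial in the input size, the largest edge weight and $1/\xi$. Our weights are at most $2|\mathcal Q|$. ∎

Predictions are ratios of such marginal likelihoods, with $f_t=1$ in future rounds.

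## B Shattering and Embedding

The *density* of a subset of a finite set is its probability under the uniform distribution. Given $\mathcal F\subseteq\Omega^\Lambda$, call a subset of $\Omega$ *covered* if all its elements occur in a single member of $\mathcal F$. Subsets of covered sets are covered.

The first lemma says that a large family covers most small subsets of some dense set, even under quite dependent sampling. The proof combines conditioning to remove correlations, as in [16], with a second moment argument for spread distributions, as in [12].

**Lemma 2** (Shattering). *Fix $0<p<1$ and $\lambda\ge1$, and let $\Lambda$ be sufficiently large. Let $|\Omega|\ge\Lambda$, and let $\mathcal F\subseteq\Omega^\Lambda$ have density at least $p^\Lambda$. Then some $\Gamma\subseteq\Omega$ of density at least $p^{12}/4$ has the following property. If $\sigma$ is a random subset of $\Gamma$ with at most $N\le\Lambda^{1/8}$ elements, and*
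$$\Pr(S\subseteq\sigma)\le(\lambda N/|\Omega|)^{|S|}\quad\text{for all }S\subseteq\Omega,\tag{2}$$
*then $\sigma$ is covered with probability at least $0.9$.*

*Proof.* Closing $\mathcal F$ under permutations of the coordinates does not change the covered sets. So we may assume that a uniform member $X$ of $\mathcal F$ is exchangeable. With $\mathrm H$ denoting entropy, put $c=\log(1/p)$ and
$$c_i=\log|\Omega|-\mathrm H(X_{i+1}\mid X_{1:i}),\qquad0\le i<\Lambda.$$
These numbers are nonnegative and nondecreasing, and they sum to at most $c\Lambda$. Hence $c_i\le2c$ for $i\le\Lambda/2$. Let $M=\lceil\Lambda^{1/3}\rceil$. By the pigeonhole principle some $i\le\Lambda/2-M$ has $c_{i+M}-c_i=O(M/\Lambda)$.

Given $X_{1:i}$, let $\nu$ be the conditional law of the next $M$ coordinates, and let $\chi$ be their common marginal. Then
$$\mathbb E\,\mathrm{KL}(\chi\,\|\,\mathrm{unif})=c_i\le2c,\qquad\mathbb E\,\mathrm{KL}(\nu\,\|\,\chi^M)=\sum_{j=0}^{M-1}(c_{i+j}-c_i)=o(1).$$
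By Markov's inequality we can fix $X_{1:i}$ so that neither divergence exceeds three times its mean. A sample from $\nu$ is always covered. By Pinsker's inequality, $M$ independent draws from $\chi$ are therefore covered with probability $1-o(1)$.

Let $\Gamma=\{\omega:\chi(\omega)\ge1/(2|\Omega|)\}$, so that $\chi(\Gamma)\ge1/2$. Data processing gives
$$6c\ \ge\ \tfrac12\log\frac{|\Omega|}{|\Gamma|}-\log2,$$
which is the density bound.

A Poisson$(M/2)$ number of draws from $\chi$ is also covered with probability $1-o(1)$. It contains the elements of $\Gamma$ independently, each with probability at least $\rho:=M/(8|\Omega|)$. So if $W$ contains each element of $\Gamma$ independently with probability $\rho$, then $W$ is covered with probability $1-o(1)$.

Suppose that $\sigma$ is uncovered with probability above $0.1$. Let $\sigma',\sigma''$ be independent copies conditioned on being uncovered, and define
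$$Y=\mathbb E_{\sigma'}\big[\rho^{-|\sigma'|}\mathbf 1\{\sigma'\subseteq W\}\big].$$
Then $\mathbb EY=1$, and by (2),
$$\mathbb EY^2=\mathbb E\,\rho^{-|\sigma'\cap\sigma''|}\le\mathbb E_{\sigma'}\sum_{S\subseteq\sigma'}\rho^{-|S|}\Pr(S\subseteq\sigma'')\le10\Big(1+\frac{8\lambda N}{M}\Big)^N\le11,$$
because $N^2/M\to0$. By Cauchy–Schwarz, $Y>0$ with probability at least $1/11$. In that event $W$ has an uncovered subset and is itself uncovered, a contradiction. ∎

The second lemma places a sparse hypergraph inside a dense one. It is a variant of dependent random choice [3]. In an $\ell$-partite hypergraph, every edge has one vertex in each part.

**Lemma 3** (Embedding). *For all integers $\ell,d\ge1$ and all $q,\theta\in(0,1)$ there is a $\zeta\in(0,1)$ with the following property. Let $\Gamma\subseteq V_1\times\dots\times V_\ell$ have density at least $q$, and let $G$ be an $\ell$-partite hypergraph with degrees at most $d$. Given $G$ and a table of $\Gamma$, we can sample in polynomial time a map $\phi$ that sends part $j$ into $V_j$, such that*

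1. *each edge is mapped into $\Gamma$ with probability at least $1-\theta$;*
2. *for every vertex set $U$, the law of $\phi|_U$ is at most $\zeta^{-|U|}$ times the uniform law.*

*Proof.* Put $\zeta_0=1$ and $\zeta_j=\theta q\,\zeta_{j-1}^{d\ell}/(\ell2^d)$. Draw $y$ uniformly from $\Gamma$, declare all edges alive, and process the parts in order.

For a vertex $v$ in part $j$ and a set $D$ of edges through $v$, let $C(v,D)$ be the set of $x\in V_j$ such that
$$\big(\phi(v_1),\dots,\phi(v_{j-1}),\,x,\,y_{j+1},\dots,y_\ell\big)\in\Gamma\quad\text{for all }(v_1,\dots,v_\ell)\in D.$$
Let $D_v$ be the set of living edges through $v$. If $C(v,D_v)$ has density at least $\zeta_j$, draw $\phi(v)$ uniformly from it. Otherwise $v$ *fails*: draw $\phi(v)$ uniformly from $V_j$ and kill the edges through $v$. By induction, $y_j\in C(v,D_v)$ at every step, and edges that survive to the end are mapped into $\Gamma$.

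Given the past, each draw in part $j$ has law at most $1/\zeta_j$ times uniform. This proves the second claim with $\zeta=\zeta_\ell$.

If $v$ fails, then for some $D$ the set $C(v,D)$ contains $y_j$ and has density below $\zeta_j$. For fixed $D$, this event depends only on $y$ and on the images of at most $d\ell$ vertices in earlier parts. If all these coordinates were independent and uniform, it would have probability at most $\zeta_j$, since $C(v,D)$ does not depend on $y_j$. Their actual joint law is at most $q^{-1}\zeta_{j-1}^{-d\ell}$ times uniform. Summing over the at most $2^d$ sets $D$ shows that $v$ fails with probability at most $\theta/\ell$. A union bound over the vertices of an edge proves the first claim. ∎

## C Lower Bound

We reduce from the following *gap problem*, which Petrank [14] proved NP-hard for some constants $d$ and $0<\gamma<1$. The input is a 3-partite hypergraph with $N$ vertices per part and degrees at most $d$. A *positive* instance has a perfect matching. In a *negative* instance every matching has at most $(1-\gamma)N$ edges.

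Both properties are preserved by taking disjoint copies. They are also preserved if we make the instance $r$-partite, for $r>3$, by adding copies of the third part and extending each edge by the copies of its third vertex.

Throughout, $\mu=\mu_{n,T}$ with $n=T^A$, and
$$a_0=\frac{1-\delta}{2},\qquad\kappa=\frac{\delta}{2B},\qquad\varepsilon=\frac{\kappa\gamma}{7}.$$

### C.1 Costs and Levels

A *labelled $r$-cell* is an element $(t_1,\dots,t_r,e)$ of $\Omega_r=(1{:}T)^r\times\mathcal E$. It stands for the event that expert $e$ is used in rounds $t_1,\dots,t_r$. A *base* $b$ is an assignment of experts to some of the rounds, with $\mu(b)>0$.

A collection $\sigma$ of labelled cells *fits* $b$ if the rounds it mentions are pairwise distinct and not assigned by $b$. Define
$$\operatorname{cost}(\sigma\mid b)=-\log_n\mu(\sigma\mid b)$$
if $\sigma$ fits $b$, and $\infty$ otherwise. Costs are nonnegative. If a collection of finite cost is split into $\sigma$ and $\tau$, then $b\cup\sigma$ is a base and
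$$\operatorname{cost}(\sigma\cup\tau\mid b)=\operatorname{cost}(\sigma\mid b)+\operatorname{cost}(\tau\mid b\cup\sigma).$$

At *level* $a$, the *price* of an $r$-cell is $\pi_r(a)=r(a-\kappa r)$. Smaller cells thus have a slightly higher price per round. We say that level $a$ is *$(K,p)$-attained* if there are $r\in1{:}B$, $\Lambda\ge K$ and a base $b$ such that uniform $\tau\in\Omega_r^\Lambda$ satisfies
$$\Pr\big(\operatorname{cost}(\tau\mid b)\le\Lambda\,\pi_r(a)\big)\ \ge\ p^\Lambda.\tag{3}$$
This forces $\pi_r(a)\ge0$ and $n\ge T\ge K$.

If $a\le a_0$ and $n^{-\delta}<p$, it also forces $r\ge3$. For $r\le2$ the price is at most $1-\delta$. Once the rounds are fixed, the $n^\Lambda$ choices of labels describe disjoint events, of which at most $n^{(1-\delta)\Lambda}$ can have cost at most $(1-\delta)\Lambda$. The probability in (3) is then at most $n^{-\delta\Lambda}<p^\Lambda$.

### C.2 Descent

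**Lemma 4.** *For every $p\in(0,1)$ there is a $p'\in(0,1)$ such that the following holds for all sufficiently large $K$. If a level $a\le a_0$ is $(K,p)$-attained, then either*

1. *a randomised circuit of size polynomial in $T$ decides all gap instances with $N\le K^{1/10}$, with error at most $1/4$; or*
2. *level $a-\varepsilon$ is $(K^{1/11},p')$-attained.*

*Proof.* Take $r,\Lambda,b$ as in (3). Then $r\ge3$, and $\alpha:=a-\kappa r$ lies in $[0,1/2]$. Constants below may depend on $r$, which is harmless because $r\le B$.

**Making All Subsets Cheap.** For each $\tau$ in the event (3), choose $J\subseteq1{:}\Lambda$ to maximise
$$\operatorname{cost}(\tau_J\mid b)-(\alpha+\varepsilon)r|J|.$$
The empty set has value zero, so
$$(\alpha+\varepsilon)r|J|\le\operatorname{cost}(\tau_J\mid b)\le\alpha r\Lambda.$$
Since $\alpha+\varepsilon\le1$, it follows that $\Lambda':=\Lambda-|J|\ge\varepsilon\Lambda$.

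Fix the most frequent $J$, then the most frequent value of $\tau_J$ among the $\tau$ with this $J$, and put $b'=b\cup\tau_J$. The remaining coordinates of these $\tau$ form a family $\mathcal F\subseteq\Omega_r^{\Lambda'}$ of density at least $(p/2)^\Lambda\ge p_1^{\Lambda'}$, where $p_1=(p/2)^{1/\varepsilon}$. By maximality of $J$ and the chain rule,
$$\operatorname{cost}(\sigma\mid b')\le(\alpha+\varepsilon)r|\sigma|\qquad\text{for every covered set }\sigma.\tag{4}$$

Let $\zeta$ be the constant of Lemma 3 for $\ell=r+1$, $q=p_1^{12}/4$ and $\theta=\varepsilon/10$. Apply Lemma 2 to $\mathcal F$ with $\lambda=\zeta^{-(r+1)}$, to obtain $\Gamma\subseteq\Omega_r$. We build $b'$ and $\Gamma$ into the circuit. Both have size polynomial in $T$.

**The Reduction.** Given an instance, take disjoint copies so that $K^{1/10}/2\le N\le K^{1/10}$, and make it $r$-partite. Give each edge one further private vertex to carry its label, and embed the result in $\Gamma$ by Lemma 3. Each of the $rN$ ordinary vertices $v$ receives a round $t(v)$, and each edge $h$ receives an expert $e(h)$.

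A *selection* $s$ lets every ordinary vertex either choose one of its edges or abstain. Let $z(s)$ be the number of abstentions. For each edge $h$ chosen at least once, the rounds of the vertices that chose it form a cell, which we label $e(h)$. Let $\sigma_s$ be the list of these labelled cells, and define
$$Z=\sum_sn^{-z(s)-\operatorname{cost}(\sigma_s\mid b')}.$$

If two vertices receive the same round, the circuit rejects. This has probability at most $(rN)^2\zeta^{-2}/T=o(1)$. Otherwise it forms the likelihoods
$$f_t=\begin{cases}\mathbf 1_{b'(t)}&\text{if }b'\text{ assigns round }t,\\[2pt]\frac1{d+1}\Big(\frac1n+\sum_{h\ni v}\mathbf 1_{e(h)}\Big)&\text{if }t=t(v)\text{ is not assigned by }b',\\[2pt]1&\text{otherwise,}\end{cases}$$
where $\mathbf 1_e$ is the indicator of expert $e$. Suppose that $w$ vertices land on rounds assigned by $b'$. They abstain in every selection of finite cost, so expanding the product of the $f_t$ gives
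$$\mu[f]=\mu(b')\,(d+1)^{-(rN-w)}\,n^w\,Z.$$
Since $\mu(b')$ is a marginal likelihood too, tractability and repetition let us estimate $Z$ within a factor four with probability $0.99$.

**Positive Instances.** Fix a perfect matching, and let $\sigma$ be the set of images of its edges that lie in $\Gamma$. These edges are disjoint, and a set $S$ can be assigned to them in at most $N^{|S|}$ ways. So the second claim of Lemma 3 gives (2). Also $N\le(\Lambda')^{1/8}$ for large $K$. Hence $\sigma$ is covered with probability at least $0.9$. By Markov's inequality, with probability at least $0.9$ at most $\varepsilon N$ edges of the matching miss $\Gamma$.

Let the vertices of the successful edges choose those edges, and let the rest abstain. By (4),
$$\Pr\big(Z\ge n^{-(\alpha+2\varepsilon)rN}\big)\ \ge\ 0.8-o(1).\tag{5}$$

**Negative Instances.** Suppose that every negative instance satisfies
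$$\Pr\big(Z\ge n^{-(\alpha+3\varepsilon)rN}\big)\ \le\ 0.2.\tag{6}$$
The ratio between the thresholds in (5) and (6) tends to infinity, so our estimate of $Z$ separates them. This is the first alternative.

Otherwise fix a negative instance that violates (6). There are at most $(d+1)^{rN}\le n^{\varepsilon rN}$ selections. Taking the largest term of $Z$, we find one fixed selection $s$ for which
$$z(s)+\operatorname{cost}(\sigma_s\mid b')\ \le\ (\alpha+4\varepsilon)rN\tag{7}$$
holds with probability at least $0.2\,(d+1)^{-rN}$.

Now replace the embedding by a uniformly random map. There are at most $(r+d)N$ vertices in all. By Lemma 3, (7) still has probability at least
$$0.2\,(d+1)^{-rN}\zeta^{(r+d)N}\ \ge\ Bp_2^N$$
for a constant $p_2\in(0,1)$. The labelled cells in $\sigma_s$ are now independent and uniform.

Let $\sigma^j$ list the cells with $j$ rounds, and let $N_j$ be their number, which depends only on $s$. Then $z(s)+\sum_jjN_j=rN$. The edges chosen by all their vertices form a matching, so $N_r\le(1-\gamma)N$. When (7) holds, $\operatorname{cost}(\sigma_s\mid b')$ is the sum of the terms
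$$\operatorname{cost}_j=\operatorname{cost}\big(\sigma^j\mid b'\cup\sigma^1\cup\dots\cup\sigma^{j-1}\big),\qquad j\in1{:}r.$$
We claim that (7) implies that some $j$ satisfies
$$N_j\ge\varepsilon N/B\qquad\text{and}\qquad\operatorname{cost}_j\le N_j\,\pi_j(a-\varepsilon).\tag{8}$$

Suppose not. Prices are at most $B$ and costs are nonnegative, so every $j$ has
$$\operatorname{cost}_j\ge N_j\,\pi_j(a-\varepsilon)-\varepsilon N.$$
At level $a-\varepsilon$, the price per round is $\alpha-\varepsilon$ for $j=r$, and at least $\alpha-\varepsilon+\kappa$ for $j<r$. An abstention contributes $1\ge\alpha-\varepsilon+\kappa$. The left side of (7) is therefore at least
$$(\alpha-\varepsilon)rN+\kappa r(N-N_r)-\varepsilon rN\ \ge\ (\alpha-2\varepsilon+\kappa\gamma)rN\ =\ (\alpha+5\varepsilon)rN,$$
which contradicts (7).

So for one fixed $j$, (7) and (8) hold together with probability at least $p_2^N$. Fix the value of $\sigma^1,\dots,\sigma^{j-1}$ that maximises the conditional probability of this event, and add it to $b'$. Over the resulting base, uniform $\sigma^j\in\Omega_j^{N_j}$ has cost at most $N_j\pi_j(a-\varepsilon)$ with probability at least
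$$p_2^N\ \ge\ \big(p_2^{B/\varepsilon}\big)^{N_j}.$$
Finally $N_j\ge\varepsilon K^{1/10}/(2B)\ge K^{1/11}$. This is the second alternative, with $p'=p_2^{B/\varepsilon}$. ∎

### C.3 Proof of Theorem 3

Take the empty base, $r=B$ and $\Lambda=T/B$. A uniform $\tau\in\Omega_B^\Lambda$ mentions every round exactly once with probability $T!/T^T\ge\exp(-T)$. It then describes a full sequence with at most $T/B$ experts. By hypothesis its cost is at most
$$\left(\tfrac12-\delta\right)T=\Lambda\,\pi_B(a_0).$$
So level $a_0$ is $(T/B,\exp(-B))$-attained.

Apply Lemma 4 repeatedly. The successive values of $p$ do not depend on $T$, and after any fixed number of steps $K$ is still a fixed positive power of $T/B$. Negative levels cannot be attained, so the first alternative occurs within $\lceil1/\varepsilon\rceil$ applications.

Hence there is a constant $\eta>0$ such that, for every large multiple $T$ of $B$, a randomised circuit of size polynomial in $T$ decides all gap instances with $N\le T^\eta$. Amplifying the success probability and fixing the random bits gives deterministic circuits of polynomial size. The gap problem is NP-hard, so NP ⊆ P/poly. ∎
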